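# The Price of Incremental Stability in Sharp-Attention Transformers: A Query Complexity Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent Transformer block can be certified for use in a feedback loop by making it incrementally input-to-state stable (δISS). We ask what this property costs in attention heads and in time. We answer for blocks that read $L$ binary tokens with *sharp* attention: each head selects one token, up to a leak that the block tolerates, and selections and outputs have a margin. Stability is required along arbitrary sequences of contexts.

First, if attention scores ignore token content, the number of heads needed to compute a nonconstant Boolean function is exactly its decision-tree depth. Stability for constant contexts alone needs exactly its subcube partition complexity. Second, if scores may use content, one head computes every function, and we determine its optimal forgetting time. Third, $H$ heads can test for $n$ ones with forgetting time $n$ when $n\le H(H+1)/2$. For fixed $H$ and $n>H(3H+5)/2$, they need time linear in $L$, although one head that is stable only for constant contexts settles in $n+1$ steps.

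## 1. Introduction

Neural networks inside control loops are commonly certified through incremental Input-to-State Stability (Angeli, 2002; D'Amico et al., 2024). Marino et al. (2026) bring this approach to Transformers. They view a block as a dynamical system whose state supplies the queries and whose input, the context, supplies the keys and values. They give a weight condition that implies δISS, and they use the resulting decay rate in a small-gain theorem for Actor-Critic Model Predictive Control.

This viewpoint raises a question about δISS itself, however it is certified. Recurrence lets a block reuse its heads: one head can look up a token, then a second token that depends on the first, and so on. Doing so requires remembering how far the computation has progressed. A δISS block must forget its initial state, even while the context keeps changing. *Can a δISS Transformer still reuse its heads?*

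Earlier work leaves this open. Sensitivity bounds for attention (Kim et al., 2021; Emadi, 2026) support sufficient conditions for stability, and Labovich (2026) studies the fixed points of looped Transformers. Miller and Hardt (2019) show that stable recurrent networks are approximated by their finite unrollings. For hard attention (Hahn, 2020; Hao et al., 2022), the closest work is by Barceló et al. (2025). They identify the number of decoding steps needed by a one-layer, one-head Transformer with the Ehrenfeucht–Haussler rank, and show that locating the $n$-th one takes $n$ steps. Their decoder has a prescribed initial state and a fixed input. Bounds obtained by unrolling therefore cannot separate stable blocks from unstable ones. For counting to $n$, they never exceed $n$ steps.

We obtain such separations for sharp attention. We first show that a δISS block is equivalent to a static combinatorial object, a nested family of partitions of the Boolean cube. From this we derive exact costs for position-addressed heads (Theorem 1) and for one content-addressed head (Theorem 2). Our main result, Theorem 3, shows that head reuse under δISS is possible but limited. For fixed $n$, counting to $n$ with forgetting time $o(L)$ takes $\Theta(\sqrt n)$ heads. The lower bounds hold for every state dimension, normalization and feed-forward network.

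## 2. Preliminaries and Problem Formulation

A context is a word $x\in\{0,1\}^L$, whose $j$-th token encodes the pair $(j,x_j)$. In state $z$, head $h\in\{1,\dots,H\}$ gives this token a score $\sigma_h(z;j,x_j)$. The token carries a value vector $v_h(j,x_j)$. We study the system

$$
z_{k+1}=F\big(z_k,\;a(z_k,x^{(k)})+d_k\big),\qquad 
a_h(z,x)=\sum_{j=1}^L \operatorname{softmax}_j\big(\sigma_h(z;j,x_j)\big)\,v_h(j,x_j). \tag{1}
$$

Here $a=(a_1,\dots,a_H)$, $x^{(k)}$ is the context at time $k$, $d_k$ is a read-out disturbance, and the output is $o(z_k)\in\{0,1\}$. The block is *position-addressed* if $\sigma_h(z;j,0)=\sigma_h(z;j,1)$ always. All norms are infinity norms.

In the lower bounds, $F$, $\sigma_h$, $v_h$ and $o$ are arbitrary. The constructions use the block of Marino et al. (2026), which has bilinear scores and

$$
F(z,a)=\alpha_2\,g(\alpha_1z+aW_O)+\mathrm{MLP}\big(g(\alpha_1z+aW_O)\big), \tag{2}
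$$

where $g$ is Layer Normalization and $\alpha_1,\alpha_2\in(0,1)$. Their state is a matrix whose rows obey this same recursion without interacting. Under δISS the rows merge, so we follow one row.

**Assumption 1 (Sharp attention).** There are $\eta\ge0$, $\Delta>0$ and a nonempty bounded set $\mathcal Z$, invariant under (1) for all contexts and all $\|d_k\|\le\eta$, such that:

1. For every $z\in\mathcal Z$ and every context, each head has a unique token of highest score, which it *selects*. Its read-out $a_h$ is within $\eta$ of that token's value.
2. Two states of $\mathcal Z$ at distance less than $\Delta$ have the same output and select the same tokens in every context.

The block *computes* $f:\{0,1\}^L\to\{0,1\}$ if, for every constant context $x$, every $z_0\in\mathcal Z$ and $d\equiv0$, its output is eventually $f(x)$.

**Definition 1 (δISS and forgetting time).** The block is δISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories in $\mathcal Z$, with the same context sequence and disturbances bounded by $\eta$, satisfy

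$$
\|z_k-z'_k\|\le\beta(\|z_0-z_0'\|,k)+\gamma\big(\sup\nolimits_i\|d_i-d_i'\|\big). \tag{3}
$$

It has *forgetting time at most $m$* if, in addition,

$$
\beta(\operatorname{diam}\mathcal Z,m)+\gamma(2\eta)<\Delta. \tag{4}
$$

If (3) is required only for constant context sequences, we call the block *frozen-stable*, and (4) defines its *settling time*.

Contexts are discrete and $\mathcal Z$ is bounded, so (3) extends automatically to different context sequences, with an extra gain term. Condition (4) holds for some $m$ exactly when $\gamma(2\eta)<\Delta$. This says that the block tolerates errors as large as the softmax leak. Without such a condition, $F$ could decode the whole context from the leak.

Let $m_H(f)$ be the least forgetting time of an $H$-head δISS block that satisfies Assumption 1 and computes $f$. Our running example is

$$
C_n(x)=1\iff x_1+\dots+x_L\ge n,\qquad 1\le n\le L .
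$$

Section 3 removes the dynamics from the problem. Section 4 gives two exact solutions, and Section 5 treats counting with several heads. All results are proved in the Appendix.

## 3. Combinatorial Structure of δISS Blocks

Write $j^+$ and $j^-$ for the literals "$x_j=1$" and "$x_j=0$". A sharp head acts as a *list* of literals: it returns the first true literal, or $\bot$ if there is none. A *position head* is a list $(j^+,j^-)$ or the empty list. For a tuple $R$ of lists, $R(x)$ denotes the tuple of returns.

A *finite machine* has finitely many states. Each state $s$ has an output and a tuple $R_s$ of $H$ lists, and the next state depends only on $s$ and $R_s(x)$.

**Lemma 1 (Realization).** Every finite machine is simulated by a softmax block (2) with $H$ heads that satisfies Assumption 1. The block is position-addressed if the machine uses position heads. If the machine's state after any $m$ contexts is independent of its initial state, the block is δISS with forgetting time at most $m$. If this holds for $m$ copies of any one context, the block is frozen-stable with settling time at most $m$.

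**Definition 2 (Scheme).** An *$H$-head scheme of depth $m$* for $f$ consists of successively finer equivalence relations $\sim_0,\dots,\sim_m$ on contexts, and a tuple $R_y$ of $H$ lists for each context $y$. We require that $\sim_0$ has one class, that $f$ is constant on the classes of $\sim_m$, and that for $t<m$,

$$
x\sim_t x'\sim_t y\ \text{ and }\ R_y(x)=R_y(x')\quad\Longrightarrow\quad x\sim_{t+1}x'. \tag{5}
$$

One may think of $R_y$ as the heads of a block that has settled on $y$. Condition (5) says that these heads must still be able to redo every earlier stage of the computation.

Applying (5) at levels $0,1,\dots,t$ in turn removes the hypothesis on $x'$:

$$
x\sim_t y\ \text{ and }\ R_y(x)=R_y(x')\quad\Longrightarrow\quad x\sim_{t+1}x'. \tag{6}
$$

Schemes restrict to subcubes. In each list, delete the literals fixed to false, and cut the list just before the first literal fixed to true.

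**Lemma 2 (Equivalence).** We have $m_H(f)\le m$ if and only if $f$ has an $H$-head scheme of depth $m$. The same equivalence holds between position-addressed blocks and schemes with position heads.

The proof uses the chain of state equivalences from the theory of definite automata (Perles et al., 1963), combined with the restriction on what each state can read.

**Remark 1.** Passing from a block to a scheme needs only the output margin in Assumption 1. Alternatively, the selection margin alone gives a scheme of depth $m+1$, provided that the eventual output under constant contexts is correct for all admissible disturbances. The lower bounds thus extend to outputs that change gradually during transients.

## 4. Exact Cost of Incremental Stability

Let $D(f)$ be the least depth of a decision tree for $f$. Let $D^{sc}(f)$ be the least $c$ such that the cube can be partitioned into subcubes, each fixing at most $c$ bits, on which $f$ is constant.

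**Theorem 1 (Position-addressed heads).** Let $f$ be nonconstant. Among position-addressed blocks that satisfy Assumption 1 and compute $f$, the least number of heads is

1. $D(f)$ for δISS blocks with finite forgetting time;
2. $D^{sc}(f)$ for frozen-stable blocks with finite settling time.

Unrolling $m$ steps would give only $Hm\ge D(f)$. Theorem 1 says that no amount of time saves even one head. Ambainis et al. (2016) construct functions with $D(f)\ge D^{sc}(f)^{2-o(1)}$, so δISS can nearly square the number of heads that frozen stability requires.

Content-dependent scores change the answer, because one list can check many remembered bits at once. Call a node of a decision tree a *fork* if it has two children and neither is a leaf. Let $B(f)$ be the minimum, over decision trees for $f$, of the largest number of forks on a root-to-leaf path.

**Theorem 2 (One content-addressed head).** Every nonconstant $f$ satisfies

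$$
m_1(f)=B(f)+1 .
$$

In particular, $m_1(C_1)=1$, while $m_1(C_n)=L-1$ for $2\le n\le L-1$.

## 5. Counting with Several Heads

Several heads can cover for one another. When one head reports that a remembered token has disappeared, another may already have found its replacement. The next theorem determines how far this can be taken, up to a constant factor.

**Theorem 3 (Quadratic counting threshold).** Let $H\ge1$ and $1\le n\le L$. For blocks satisfying Assumption 1:

1. One frozen-stable head computes $C_n$ with settling time at most $n+1$.
2. Every $f$ satisfies $m_H(f)\le\lceil L/H\rceil$.
3. If $n\le H(H+1)/2$, then $m_H(C_n)\le n$.
4. If $n>H(3H+5)/2$, then
$$m_H(C_n)\ge\frac{L-n+1}{2H^3}-3H^2 .$$
5. If $n>6H^3$, then
$$m_H(C_n)\ge\frac{L-n+1}{2H}-H .$$

For fixed $n$ and $L\to\infty$, parts 3 and 4 show that forgetting time $o(L)$ requires $\Theta(\sqrt n)$ heads. In the range of part 5, reading $H$ new tokens per step is asymptotically optimal within a factor of two.

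The lower bounds follow from a statement about all functions.

**Lemma 3 (Unbalanced subcubes).** Suppose that $f$ has an $H$-head scheme of depth $m$. Then $f$ is constant on

- (a) a subcube that fixes at most $H(3H+5)/2$ bits to one and at most $2H^3(m+3H^2)$ bits to zero, and
- (b) a subcube that fixes at most $6H^3$ bits to one and at most $2H(m+H)$ bits to zero.

Fixing bits to neutralize hard heads goes back to Hahn (2020). Applied to an unrolled block, that method may fix new ones at every step. In Lemma 3, the number of ones does not depend on $m$. Each round of the proof either advances one level by fixing only zeros, or permanently removes a head.

## 6. Consequences and Scope

**Constant-context tests do not detect the loss of δISS.** The machine of Theorem 3.1 stores the ones it has found, checks them, and resets if a check fails. Start one copy with nothing stored and another with position 1 stored. Feed both copies contexts with a single one, at positions $2,1,2,1,\dots$. The copies reset in alternation and never merge, although every constant context settles them in $n+1$ steps.

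**The small-gain margin shrinks with the context length.** Suppose that a sharp δISS block computes $C_n$, with $\beta(r,k)=c\rho^kr$ and $\gamma(2\eta)\le\Delta/2$. Put $\Lambda=\log(2c\operatorname{diam}\mathcal Z/\Delta)$. Then (4) holds for every $m>\Lambda/(1-\rho)$. For fixed $H$ and $n>H(3H+5)/2$, Theorem 3 gives

$$
1-\rho=O(\Lambda/L).
$$

In the small-gain condition of Marino et al. (2026), $\rho$ is their constant $\mathcal A_\delta$, and the admissible loop gain is proportional to $1-\rho$.

**The hypotheses matter.** Heads that average many tokens can count directly, and they are outside Assumption 1. Definition 1 allows arbitrary context sequences, as does the δISS theorem of Marino et al. We claim no lower bound for inputs restricted to sliding windows. Our constructions are δISS on a finite invariant set, may be exponentially wide, and need not satisfy the sufficient condition $\mathcal A_\delta<1$.

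## 7. Conclusion

For sharp attention on binary tokens, δISS has a computational price that stability for constant contexts does not have. It prevents any reuse of position-addressed heads. Content-addressed heads can be reused, but $H$ of them count only to $\Theta(H^2)$ before the forgetting time becomes linear in the context length. The exact threshold between $H(H+1)/2$ and $H(3H+5)/2$ remains open, as does the corresponding question for averaging heads with noisy read-outs.

### Generative AI Use

This paper was produced by an AI system. It reports no numerical experiments, and its proofs have not been machine-checked.

## Appendix

| Symbol | Description |
|---|---|
| $j^+,\ j^-$ | The literals $x_j=1$ and $x_j=0$ |
| $R_y(x)$ | Returns of the lists attached to $y$, evaluated on $x$ |
| $z\cdot x$ | Successor of $z$ when each read-out equals the selected token's value |
| $z\cdot x^k$ | Result of $k$ such updates with context $x$ |

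By Assumption 1, the *hard update* $z\mapsto z\cdot x$ is a step of (1) with an admissible disturbance. It depends on $x$ only through the selected tokens.

### A.1 Proof of Theorem 1

**δISS, lower bound.** We show by induction on $H$ that a scheme with $H$ position heads implies $D(f)\le H$. Constant functions are trivial.

Otherwise, let $t<m$ be the largest level at which $\sim_t$ has one class. The cube is connected, so two contexts differing in a single position $j$ are inequivalent under $\sim_{t+1}$. By (5), every $R_y$ distinguishes them. Hence every $R_y$ has a head that reads $j$, and in particular $H\ge1$.

On each half-cube $x_j=0$ and $x_j=1$, that head is constant and can be dropped. Both restrictions of $f$ therefore have depth at most $H-1$. Querying $j$ first gives $D(f)\le H$.

**δISS, upper bound.** Take a tree of depth $D(f)$. Let $x\sim_ty$ mean that the two paths agree for $t$ queries or end at the same leaf. Let $R_y$ read the positions on the path of $y$. If $x\sim_t y$, these include the next position on the path of $x$, if there is one. This gives (5).

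**Frozen stability, lower bound.** Fix $x$ and let $m$ be the settling time. By (3) and (4), any two states of the form $z\cdot x^k$, with $z\in\mathcal Z$ and $k\ge m$, are at distance less than $\Delta$. They therefore select the same positions and have the same output. This output is $f(x)$, because a hard trajectory stays within $\gamma(\eta)<\Delta$ of the undisturbed trajectory from the same state.

Let $Q(x)$ be the subcube of contexts that agree with $x$ at these at most $H$ positions. For $x'\in Q(x)$, the hard trajectories from $z\cdot x^m$ under $x$ and under $x'$ coincide. Thus $Q(x')=Q(x)$ and $f(x')=f(x)$. The subcubes $Q(x)$ form the required partition, so $D^{sc}(f)\le H$.

**Frozen stability, upper bound.** We use checking and resetting, as in self-stabilizing algorithms (Awerbuch et al., 1991). For each part $Q$ of an optimal partition, create a checking state that reads the fixed positions of $Q$ and outputs $f|_Q$. The machine stays there if $x\in Q$. Otherwise, it starts a scan that records one bit per step and then enters the checking state of the recorded word.

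Under a constant context $x$, every state reaches the checking state of $x$ within $2L+1$ steps. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 2

**Lower bound.** We show by induction on the number of variables that a one-head scheme of depth $m$ for a nonconstant $f$ implies $B(f)\le m-1$.

Here $m\ge1$. By (6), $R_y(x)=R_y(y)$ implies $f(x)=f(y)$, so no list $R_y$ is empty. Consider the first literals of all these lists.

Suppose that they are mutually consistent. Choose $y$ satisfying all of them, and let $\ell$ be the first literal of $R_y$. Then $f$ is constant where $\ell$ holds. Query the variable of $\ell$. One child is a leaf, so the root is not a fork. The other restriction is constant or, by induction, has $B\le m-1$.

Otherwise, one list starts with $j^+$ and another with $j^-$. By (5) at $t=0$, each half-cube $x_j=0$ and $x_j=1$ lies in one class of $\sim_1$. Each therefore carries a scheme of depth $m-1$, and its restriction of $f$ is constant or has $B\le m-2$. Querying $j$ gives $B(f)\le m-1$.

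**Upper bound.** Take a tree attaining $B(f)$. For $t\ge1$, label $x$ by its path up to and including the edge out of its $t$-th fork, or by its whole path if it meets fewer than $t$ forks. Let $\sim_t$ be equality of labels. At level $B(f)+1$, the label determines the leaf.

For each $y$, choose a root-to-leaf path $\pi_y$ as follows. At a fork visited by $y$, take the edge taken by $y$. At a node with exactly one non-leaf child, take that child. Elsewhere, choose arbitrarily. Let $R_y$ list, in order, the literals that leave $\pi_y$. Then $R_y(x)$ tells where $x$ leaves $\pi_y$, if it does.

Suppose that $x\sim_t y$ and $R_y(x')=R_y(x)$. If $x$ never leaves $\pi_y$, or leaves at a node that is not a fork, then $x$ and $x'$ reach the same leaf. Otherwise, $x$ leaves at its $i$-th fork, by an edge that is not on the path of $y$. Since $x\sim_t y$, we have $i\ge t+1$. The context $x'$ follows $x$ through that edge, so $x'\sim_{t+1}x$. This proves (5).

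**Counting.** Clearly $B(C_1)=0$. Consider a node with $L'$ unread bits at which $n'$ more ones are needed. If $2\le n'\le L'-1$, every query to an unread bit is a fork. For $L'\ge4$, some answer preserves this condition: answer one if $n'\ge3$, and zero otherwise. Thus $B(C_n)\ge L-2$ for $2\le n\le L-1$.

Conversely, query the bits in order and stop once the value is known. No node with at most two unread bits is a fork, so $B(C_n)=L-2$. ∎

### A.3 Proof of Theorem 3

Given positions $0=j_0<j_1<j_2<\cdots$, define two kinds of list segment.

- The *check* $A_i$ lists $j^+$ for $j_{i-1}<j<j_i$ in increasing order, followed by $j_i^-$.
- The *search* $S_i$ lists $j^+$ for all $j>j_{i-1}$ in increasing order.

We allow the sequence to end in values $\infty$. If $j_i=\infty$, we omit $j_i^-$. If $j_{i-1}=\infty$, both segments are empty.

**Part 1.** A state stores positions $j_1<\dots<j_c$ with $0\le c\le n$, and outputs one exactly when $c=n$. Its list is $A_1\cdots A_c$, followed by $S_{c+1}$ if $c<n$. A return from a check erases the stored positions. A return from the search appends the returned position. The return $\bot$ changes nothing.

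Under a constant context $x$, after one step the stored positions form an initial segment of the ones of $x$. After $n$ more steps, they are its first $n$ ones, or all its ones if it has fewer. Apply Lemma 1.

**Part 2.** Let $x\sim_t y$ mean agreement on the first $\min(tH,L)$ positions. Head $h$ of $R_y$ lists the literals that are false in $y$ at positions $j\equiv h\pmod H$, in increasing order. It reports the first disagreement with $y$ in that residue class. If $x\sim_t y$, these reports determine the next $H$ bits of $x$. This gives (5).

**Part 3.** It suffices to treat $n=H(H+1)/2$, since the scheme below can be truncated at any smaller depth. Let $x\sim_t y$ mean that the first $t$ ones occupy the same positions, with missing ones placed at $\infty$. Form the segments $A_i$ and $S_i$ from the ones $j_1,j_2,\dots$ of $y$.

Split $1,\dots,n$ into consecutive groups of sizes $H,H-1,\dots,1$, and process the groups in order. For a group $i_0+1,\dots,i_0+q$, append $A_{i_0+h}$ to head $h$ for each $h<q$, and append $S_{i_0+q}$ to head $q$. Head $q$ receives nothing further. This defines $R_y$.

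Let $x\sim_t y$, with $t+1$ in the group $i_0+1,\dots,i_0+q$. If $j_t=\infty$, then $x=y$. Otherwise, $x$ agrees with $y$ through position $j_t$. In heads $1,\dots,q$, all segments of index at most $t$ are checks and contain no true literal. Hence, for each $i$ with $t+1\le i\le i_0+q$, the returns $R_y(x)$ reveal the first true literal of segment $i$, or that it has none.

Inspect these segments in order to find the first one of $x$ after $j_t$:

- If a check returns a positive literal, that position is the answer.
- If a check $A_i$ has no true literal, the answer is $j_i$.
- If it returns $j_i^-$, then $x$ is zero on $(j_{i-1},j_i]$, and we pass to the next segment.

The last segment is a search, which always settles the answer. Thus $R_y(x)$ determines the $(t+1)$-st one of $x$, which proves (5).

**Parts 4 and 5.** If $C_n$ is constant on a subcube with fewer than $n$ fixed ones, that subcube has at least $L-n+1$ fixed zeros. Apply Lemmas 2 and 3. ∎

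### A.4 Proof of Lemma 1

Encode the machine's states by unit vectors $e_s$, and let $\mathcal Z$ be the set of these vectors. Encode the $2L$ literals by unit vectors as well. Their scale is immaterial, since it can be absorbed into the key and value matrices. Take the model dimension large enough that each head has at least $2L$ coordinates, and that $W_O$ can copy the read-outs into coordinates disjoint from one another and from the state.

Complete each list to an ordering of all literals, interpreting the appended literals as $\bot$. Choose the query matrix so that, in state $e_s$, the literal of rank $r$ scores $-\lambda r$. For a position head, instead give score $0$ to both literals at its position and $-\lambda$ to all others. An empty position head may read any position. For every $\eta>0$, a sufficiently large $\lambda$ gives Assumption 1.1.

With exact selections, distinct pairs of a state and a tuple of returns give distinct vectors $\alpha_1z+aW_O$. These vectors are coordinate permutations of one another, so they have equal means and variances. Layer Normalization with unit scale and zero shift therefore keeps them distinct. For small $\eta$, the images of their $2\eta$-neighborhoods lie in disjoint closed boxes.

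ReLU networks represent every continuous piecewise affine function with finitely many pieces (Arora et al., 2018). Choose the MLP so that $\alpha_2u+\mathrm{MLP}(u)$ equals the required next unit vector on each box. The block then follows the machine exactly for all $\|d_k\|\le\eta$.

Assumption 1.2 holds with $\Delta=1$. Along the relevant context sequences, trajectories coincide from time $m$ onward. Hence (3) and (4) hold with $\beta(r,k)=2^{m-1-k}r$ and $\gamma(r)=r/(8\eta)$. ∎

### A.5 Proof of Lemma 2

**From a block to a scheme.** Write $z\equiv_t z'$ if every sequence of at least $m-t$ hard updates, applied to both states, ends in equal outputs. These equivalence relations become finer as $t$ grows. By (3) and (4), $\equiv_0$ has one class. By definition, for $t<m$,

$$
z\equiv_t z'\quad\Longrightarrow\quad z\cdot x\equiv_{t+1}z'\cdot x. \tag{7}
$$

Fix $z_0\in\mathcal Z$ and put $z(x)=z_0\cdot x^m$. Applying (7) repeatedly to $z_0\cdot x^i\equiv_0z_0$ gives $z(x)\cdot x^i\equiv_m z(x)$ for all $i$. The hard trajectory stays within $\Delta$ of the undisturbed one, so $o(z(x))=f(x)$.

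Define $x\sim_t y$ by $z(x)\equiv_t z(y)$. Let each list of $R_y$ order the literals by decreasing score at $z(y)$, with ties broken arbitrarily. For a position-addressed block, use the equivalent position head. Under the hypotheses of (5),

$$
z(x)\equiv_m z(x)\cdot x\equiv_{t+1}z(y)\cdot x
= z(y)\cdot x'\equiv_{t+1}z(x')\cdot x'\equiv_m z(x').
$$

Thus $x\sim_{t+1}x'$, and we have a scheme.

For the alternative in Remark 1, define $\equiv_t$ using selection maps in place of outputs. Add a final level, on which $x\sim_{m+1}x'$ means $x\sim_m x'$ and $R_x(x)=R_{x'}(x')$. Contexts in one $\sim_m$-class have the same selection map, so (5) holds at $t=m$. All states $z(x)\cdot x^i$ have selection map $R_x$. If $x\sim_{m+1}x'$, the hard trajectories from $z(x)$ under $x$ and $x'$ therefore coincide, and $f(x)=f(x')$.

**From a scheme to a block.** The case $m=0$ is trivial. Otherwise, take as states the pairs $(t,X)$, where $X$ is a class of $\sim_t$. Choose $y\in X$, and give this state the lists $R_y$ and the output $f(y)$. On context $x$, set

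$$
l=\max\{i\le\min(t,m-1):x\sim_i y\},
$$

and move to $(l+1,[x]_{l+1})$, where $[x]_i$ is the $\sim_i$-class of $x$. By (6), applied in both directions, contexts with equal returns give the same $l$ and the same successor. This is therefore a finite machine.

Define the $i$-truncation of $(t,X)$ as $(\min(i,t),[y]_{\min(i,t)})$. The number $\min(l,i)$ is determined by this truncation and by $x$. Hence so is the $(i+1)$-truncation of the successor.

All states have the same $0$-truncation. After $m$ steps, the whole state is thus independent of the initial state. Under a constant context $x$, the state $(m,[x]_m)$ is fixed and outputs $f(x)$. Apply Lemma 1. ∎

### A.6 Proof of Lemma 3

We may assume $m\ge1$. Put $K=2H^3$ for part (a) and $K=2H$ for part (b).

We fix bits in rounds. Let $Y$ be the set of free positions, and identify contexts in the current subcube with subsets of $Y$. We maintain integers $h\le H$ and $t\le m$ with the following invariant.

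> The relations $\sim_0,\dots,\sim_m$ admit an $h$-head scheme on the current subcube. All subsets of $Y$ that miss at most $K$ elements lie in one class $X$ of $\sim_t$.

Initially $h=H$ and $t=0$. If $h=0$, then (6) shows that $f$ is constant, and we stop. Otherwise, a round proceeds as follows.

**Step 1: Reference lists.** Consider $R_Y$, the lists attached to the all-ones context $Y\in X$. In each list that has a negative literal, fix the variable of the first such literal to zero. Let $Y_1$ be the remaining free set. Since $|Y\setminus Y_1|\le h$, we have $Y_1\in X$.

The restricted lists contain only positive literals. Call them the *reference lists*. On $x\subseteq Y_1$, each returns its first element that belongs to $x$.

If $t=m$, fix the first element of each nonempty reference list to one. All remaining contexts then have the same returns as $Y_1$. By (6), $f$ is constant on them, and we stop. From now on, let $t<m$.

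Define $\Phi(x)$ to be the $\sim_{t+1}$-class of $x$ if $x\in X$, and a new symbol $*$ otherwise. By (6),

$$
\text{for every }y\in X,\quad \Phi(x)\text{ is determined by }R_y(x). \tag{8}
$$

In particular, the reference lists determine $\Phi$ on subsets of $Y_1$.

Let $P$ be the union of the first $2K+1$ elements of the reference lists, taking shorter lists in full. Let $G$ consist of the first element outside $P$ from each list that has one. Then $|P|\le h(2K+1)$ and $|G|\le h$.

For $V\subseteq P$, put $\psi(V)=\Phi(V\cup G)$. On a context containing $G$, no reference list passes its first element outside $P$. Hence

$$
\Phi(x)=\psi(x\cap P)\qquad\text{for }G\subseteq x\subseteq Y_1. \tag{9}
$$

For $U\subseteq P$, define the subcube

$$
\mathcal Q_U=\{x:\ G\subseteq x\subseteq Y_1,\ x\cap P=U\}.
$$

**Step 2: Three claims.**

*Claim A (Advancing a level).* Suppose that $E\subseteq P$, that $h+|E|\le K$, and that $\psi$ is constant on subsets of $P\setminus E$. After $E$ is fixed to zero, the invariant holds at level $t+1$.

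*Proof.* Let $x\subseteq Y_1\setminus E$ miss at most $K$ elements of that set. It misses at most $2K$ elements of $Y_1$, so it meets the first $2K+1$ elements of every reference list that is this long. Shorter lists are disjoint from $G$. Thus $x$ and $x\cup G$ have the same reference returns, and (9) gives $\Phi(x)=\psi(\emptyset)$. The context $Y_1\setminus E$ lies in $X$, so this common value is a class of $\sim_{t+1}$. □

*Claim B (Few heads see few ones).* Let $y\in X$ and $x\in\mathcal Q_U$. Suppose that at most $r$ heads of $R_y$ return a positive literal of $U$ on $x$. Then there is $M\subseteq U$, with $|M|\le h$, such that every $V\subseteq U\setminus M$ has a subset $V'$ with $|V'|\le r$ and $\psi(V')=\psi(V)$.

*Proof.* In each list of $R_y$, mark the first negative literal whose variable is in $U$, if there is one. Let $M$ be the set of marked variables.

For $V\subseteq U\setminus M$, write $x_V=(x\setminus U)\cup V$. Let $V'$ consist of the elements of $V$ whose positive literals are returned on $x_V$.

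Passing from $x_V$ to $x$ makes only positive literals of $U$ newly true. A head that returns a positive literal of $U$ on $x_V$ therefore also returns one on $x$. Hence $|V'|\le r$.

Passing from $x_V$ to $x_{V'}$ keeps every returned literal true. The only newly true literals are negative literals of $V\setminus V'$. Each is preceded in its list by a marked literal, which is true in both contexts. No return changes, so (8) and (9) give $\psi(V')=\psi(V)$. □

*Claim C (Removing heads).* Suppose that $\mathcal Q_U\subseteq X$. Suppose also that, for all $x,y\in\mathcal Q_U$, at least $w$ heads of $R_y$ return a positive literal of $U$ on $x$. Then the invariant holds on $\mathcal Q_U$ with $h-w$ heads and the same $t$.

*Proof.* We use the matching argument familiar from unsatisfiable formulas (Aharoni and Linial, 1986). Fix $y$ and restrict its lists to $\mathcal Q_U$. On every context of this subcube, at least $w$ restricted lists have no true literal.

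Join each restricted list to the free variables that occur in it. A matching of size $s$ in this bipartite graph lets us make a literal true in $s$ lists at once. Every matching therefore has size at most $h-w$. By König's theorem, the graph has a vertex cover of size at most $h-w$.

Keep the lists in the cover, and add a position head for each variable in the cover. Every discarded list involves only covered variables, so the new heads determine $R_y$ on $\mathcal Q_U$. Doing this for each $y$, and padding with empty lists, preserves (5). The rest of the invariant follows from $\mathcal Q_U\subseteq X$. □

**Step 3: The round for part (a).** Call $V\subseteq P$ a *witness* if $\psi(V)\ne\psi(\emptyset)$. Every witness contains one of size at most $h$: keep only the elements of $V$ that the reference lists return on $V\cup G$.

Start with $E=\emptyset$. For $w=1,\dots,h$, choose a maximal family of pairwise disjoint witnesses of size $w$ in $P\setminus E$. If it has at least $h+1$ members, halt this loop. Otherwise, add its members' elements to $E$ and continue. At the start of iteration $w$, the set $P\setminus E$ contains no witness of size less than $w$. Throughout,

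$$
h+|E|\le h+h^2(h+1)/2\le K.
$$

If the loop finishes without halting, $P\setminus E$ contains no witness. Claim A then advances the level, and the round has fixed at most $K$ zeros and no ones.

Otherwise, let $V_1,\dots,V_{h+1}$ be disjoint witnesses of size $w$ in $P\setminus E$. Let $T$ be the set of elements returned by the reference lists on $Y_1\setminus E$. Since $|E|\le K$, we have $T\subseteq P\setminus E$. Put

$$
U=T\cup V_1\cup\dots\cup V_{h+1}.
$$

Each $y\in\mathcal Q_U$ satisfies $T\subseteq y\subseteq Y_1\setminus E$, so it has the same reference returns as $Y_1\setminus E\in X$. Thus $\mathcal Q_U\subseteq X$.

Suppose that, for some $x,y\in\mathcal Q_U$, fewer than $w$ heads of $R_y$ return a positive literal of $U$ on $x$. The set $M$ of Claim B misses some $V_i$. That $V_i$ then contains a witness of size less than $w$, a contradiction.

Claim C therefore removes $w$ heads. This round fixes at most $2h+w(h+1)$ ones, and at most $h+|P|\le2h(K+1)$ zeros.

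**Step 4: Totals for part (a).** Every round stops the process, increases $t$, or decreases $h$, so the process terminates. For $1\le w\le h$,

$$
\sum_{i=h-w+1}^{h}(3i+1)-\big(2h+w(h+1)\big)=(w-1)\big(2h-\tfrac32w\big)\ge0 .
$$

The ones fixed in a removal round can thus be charged to the indices $h-w+1,\dots,h$. A final round at $t=m$ fixes at most $h$ ones and $h$ zeros, which we charge to the unused index $h$. The total number of ones is at most

$$
\sum_{i=1}^H(3i+1)=H(3H+5)/2 .
$$

The total number of zeros is at most

$$
Km+\sum_{i=1}^H2i(K+1)\le 2H^3m+6H^5=2H^3(m+3H^2).
$$

**Step 5: Part (b).** Now $K=2H$, and we take $U=P$. Every context of $\mathcal Q_P$ has the same reference returns as $Y_1$, so $\mathcal Q_P\subseteq X$.

Suppose that, for some $x,y\in\mathcal Q_P$, no head of $R_y$ returns a positive literal of $P$ on $x$. Claim B with $r=0$ shows that $\psi$ is constant on subsets of $P\setminus M$. Claim A with $E=M$ then advances the level, at a cost of at most $2H$ zeros.

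Otherwise, Claim C removes one head. This costs at most $|P|+|G|\le h(4H+2)$ ones and $h$ zeros.

Charge the final round as before. The total number of ones is at most $(2H+1)H(H+1)\le6H^3$, and the total number of zeros is at most $2Hm+H(H+1)/2\le2H(m+H)$. ∎
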